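# On the Chvátal Rank of Lifted Relaxations of Random 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relaxation of a 0/1 program can be strengthened by lifting it to the space of monomials of degree at most $d$, and also by adding cutting planes. We study cutting planes derived in the lifted space, for a random 3-CNF formula with $n$ variables and $m$ clauses. If $d$ and $m/n\ge 6$ are fixed, then with high probability the Lasserre relaxation, projected to these monomials, has Chvátal rank $\Theta(n)$, even when its level is a small constant times $n$. The same holds for split cuts, and for all cuts that use a fixed number of integrality conditions. For $d=2$ we determine the density at which the Chvátal rank collapses. With high probability, the lifted semidefinite relaxation of Lovász and Schrijver survives $n^{\delta(\varepsilon)}$ rounds of Chvátal-Gomory cuts if $m\le n^{7/5-\varepsilon}$, and is empty after one round if $m\ge n^{7/5}\log^2 n$.

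**Keywords**

Integer programming, cutting plane, Chvátal rank, split rank, Lasserre relaxation, random 3-SAT

# 1 Introduction

The elementary closure $K'$ of a compact convex set $K$ consists of the points of $K$ that satisfy $cy\le\lfloor\max_K c\rfloor$ for all integral vectors $c$. We write $K^{(t)}$ for the result of $t$ such rounds. If $K$ has no integral point, its *Chvátal rank* is the least $t$ with $K^{(t)}=\emptyset$. A small rank gives a short certificate of infeasibility.

Bockmayr and Eisenbrand [BE97] proved that the rank of polytopes in $[0,1]^n$ is polynomial in $n$. For polytopes without integral points they obtained the tight bound $n$. The general maximum is now known to be $\Theta(n^2)$ [ES03, RS17, DP26]. Linear rank is typical for the standard relaxation of a random unsatisfiable $k$-CNF formula of constant density [BGH+06].

The rank, however, depends on the formulation. The usual way to improve a formulation is to introduce variables for all monomials of degree at most $d$ and to add linear and semidefinite constraints [LS91, Las01]. The new variables are integral too, so they can be used in cutting planes [GHP02]. This combination is very strong. For example, the parity contradictions behind the linear lower bounds for the Lasserre hierarchy [Gri01, Sch08] are refuted by a single cut of degree three.

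Rank bounds for cuts of degree $d$ are known for specially constructed formulas, by communication complexity [BPS07, BHP10, GP18]. These arguments allow arbitrary sound inferences, so they give nothing once $d$ reaches the width of the clauses. At that degree, "no clause is false" is a single inequality. For random constraint satisfaction problems, Chan and Ng [CN25] proved lower bounds for a semidefinite hierarchy combined with a test for integral solutions of linear equations. Their results do not address repeated rounding.

In this paper we prove two rank bounds for a random 3-CNF formula with $n$ variables and $m$ clauses. Both hold with high probability.

- For fixed $m/n\ge6$ and fixed $d$, the Lasserre relaxation of level $cn$ needs $\Omega(n)$ rounds of cuts of degree $d$ (Theorem 8). Thus the bound $n$ of [BE97] remains tight up to a constant factor. Each round may contain all split cuts, and indeed all cuts implied by the integrality of any fixed number of polynomials. The constants depend on this number, on $d$, and on $m/n$.
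- For $d=2$ and $m\le n^{7/5-\varepsilon}$, the semidefinite relaxation survives $n^{\delta(\varepsilon)}$ rounds of Chvátal-Gomory cuts, even if all quadratic inequalities implied by single clauses are added (Theorem 14).

The exponent $7/5$ is optimal. It is the exponent at which Feige, Kim, and Ofek [FKO06] found polynomial witnesses of unsatisfiability (see also [MT14]), and we observe that their argument amounts to one round of cuts (Theorem 15). Our lower bounds concern the number of rounds, not the length of cutting-plane proofs.

Sect. 2 defines the relaxations. Sect. 3 treats arbitrary fixed degree. There we relax the parity constraints on rare, small groups of clauses, and use weights in the Eisenstein integers to show that no arithmetic obstruction remains. Sect. 4 proves the lower bound for degree two, and Sect. 5 the matching upper bound. Both lower bounds use families of points that protect one another, as in [CCH89]. They also distinguish cuts of large and of small support, as in [ST10].

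# 2 Preliminaries

The formula $F$ consists of $m=\Delta n$ independent, uniformly random clauses on three distinct variables. "With high probability" (w.h.p.) refers to $n\to\infty$. Variables and literals take the values $+1$ (true) and $-1$. We write $x_S=\prod_{v\in S}x_v$. For a clause $C$ with literals $\ell_1,\ell_2,\ell_3$, put $\chi_C=\ell_1\ell_2\ell_3$. The *parity equation* $\chi_C=1$ implies $C$.

Polynomials are multilinear. A polynomial is *integral* if it takes integer values on $\{\pm1\}^n$, or equivalently has integer coefficients in the 0/1 variables $z_v=(1+x_v)/2$. If its degree is at most $d$, its coefficients in the basis $x_S$ lie in $2^{-d}\mathbb Z$.

A point of the lifted space is a linear functional $y$ on polynomials of degree at most $d$ with $y(1)=1$. Its coordinates are the numbers $y(\prod_{v\in S}z_v)$. Integral vectors therefore correspond to integral polynomials. The following is immediate.

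**1. Lemma** *Let $y\in K$. If for every integral $p$ some $\tilde y\in K$ has $\tilde y(p)\ge\lceil y(p)\rceil$, then $y\in K'$.*

The *$k$-dimensional lattice closure* [DGM20] is
$$\Lambda_k(K)=\bigcap_{p_1,\dots,p_k\text{ integral}}\operatorname{conv}\{y\in K\mid y(p_1),\dots,y(p_k)\in\mathbb Z\}.$$
For $k\ge1$ it is contained in the split closure, and hence in $K'$.

We use three relaxations.

- A *Lasserre functional of level $D\ge\max\{d,3\}$* is defined in degree $2D$. It is nonnegative on squares and vanishes on $h\cdot 1_{C\text{ false}}$ for all clauses $C$ and all $h$ of degree at most $2D-3$. The restrictions of these functionals to degree $d$ form the set $R_{d,D}(F)$.
- The set $M_+(F)$, for $d=2$, is the lifted relaxation of [LS91]. It requires $y(h^2)\ge0$ for affine $h$. It also requires $y((1\pm x_v)h)\ge0$ whenever $h$ is $1\pm x_u$ or the form $\ell_1+\ell_2+\ell_3+1$ of a clause.
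- The polytope $Q(F)\subseteq M_+(F)$ consists of those $y$ that, for each single clause $C$, are the expectation under some distribution on assignments satisfying $C$.

We need a closure operation of the kind familiar from [AR03]. For a set $W$ of variables, let $e(W)$ count the clauses inside $W$, and put
$$\psi_\kappa(W)=2|W|-\kappa\,e(W).$$
This function is submodular. Given a size bound $L$, a set $X$ is *$\kappa$-closed* if $\psi_\kappa(X')>\psi_\kappa(X)$ for all $X'\supsetneq X$ with $|X'|\le L$. It is then closed for all smaller $\kappa$ as well. Let $\operatorname{cl}_\kappa(S)$ be a largest minimizer of $\psi_\kappa$ among the supersets of $S$ of size at most $L$. This set is $\kappa$-closed.

**2. Lemma** *For $3\le\kappa<4$ there is $c>0$ such that, if $\Delta\ge1$, $L\le cn\Delta^{-2/(4-\kappa)}$ and $L\to\infty$, then w.h.p. the empty set is $\kappa$-closed.*

**Proof:** A given $w$-set contains a given clause with probability at most $(w/n)^3$. So the probability that some $w$-set contains at least $2w/\kappa$ clauses is at most
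$$\Big[O(n/w)\,(\Delta w^2/n^2)^{2/\kappa}\Big]^w\le\Big[\tfrac12(w/L)^{(4-\kappa)/\kappa}\Big]^w .$$
The sum over $1\le w\le L$ tends to zero. ∎

**3. Lemma** *Let $U$ be $\kappa'$-closed, $\kappa<\kappa'\le4$, and $X=\operatorname{cl}_\kappa(U\cup S)$. Consider the incidence graph of the variables in $X\setminus U$ and the clauses inside $X$ but not inside $U$. A component with $s$ variables of $S$ has at most $4s/(\kappa'-\kappa)$ variables and $2s/(\kappa'-\kappa)$ clauses.*

**Proof:** Let it have $w$ variables and $e$ clauses. Deleting its variables outside $S$ cannot decrease $\psi_\kappa(X)$, so $2w-\kappa e\le2s$. Since $U$ is closed, $2w\ge\kappa'e$. Both bounds follow. ∎

# 3 Relaxations of fixed degree with linearly many clauses

In this section $\Delta\ge6$, $d$ and $k$ are fixed, and constants may depend on them. Put
$$r=18d,\qquad\gamma=1/(10r),\qquad\kappa_j=4-(5-j)\gamma/2\quad(j=1,\dots,4).$$
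By Lemma 2 we may assume that $\emptyset$ is $\kappa_4$-closed for some $L=\Omega(n)$.

A *cycle* of length $j\ge2$ consists of distinct clauses $C_1,\dots,C_j$ and distinct variables $v_i\in C_i\cap C_{i+1}$, with indices taken cyclically. The expected number of cycles of length at most $r$ is $O(1)$. Let $U_0$ be the $\kappa_3$-closure of the variables that lie on such cycles or have degree greater than a large constant. By Lemma 3, w.h.p. $|U_0|\le L/10$.

Let $\Gamma$ be the incidence graph of the variables outside $U_0$ and the clauses not inside $U_0$. It has bounded degree. All distances below are taken in $\Gamma$.

## 3.1 A family of Lasserre functionals

Give each clause of $\Gamma$ a *label* $\omega_C\in\{0,1,2,3\}$, and call it *active* if $\omega_C\ne0$. Two clauses are adjacent if they share a variable of $\Gamma$. An active clause is *special* if its component among the active clauses has at most $r$ members. Define the weight
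$$w_C=\begin{cases}1-\ell_a\ell_b&\text{if $C$ is special and }\{a,b,\omega_C\}=\{1,2,3\},\\ 1+\chi_C&\text{otherwise.}\end{cases}$$
It takes the values $0$ and $2$, and vanishes when $C$ is false. It depends only on labels within distance $2r$ of $C$.

**4. Lemma** *Let $X\supseteq U_0$ be $\kappa_1$-closed, $X\subseteq X'$ and $|X'|\le L$. For all labels and all values on $X$, the product of the weights of the clauses inside $X'$ but not inside $X$ has average $1$ over the variables in $X'\setminus X$.*

**Proof:** Let $A$ be a nonempty family of these clauses. It suffices to find a variable outside $X$ that occurs in exactly one of the monomials $w_C-1$, $C\in A$. Suppose there is none.

Let $W$ be the set of variables of $A$ outside $X$. Each variable of $W$ of degree one in $A$ is then the omitted variable of a special clause. Let $P$ be the set of these clauses. Put
$$\tau=\iota+\sum_{v\in W}\max\{\deg_A v-2,\,0\},$$
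where $\iota$ counts the incidences of $A$ with $X$. Counting incidences gives $3|A|=2|W|-|P|+\tau$. Since $X$ is closed, $2|W|>(4-2\gamma)|A|$. Hence
$$\tau+|A\setminus P|<2\gamma|A|.\tag{1}$$

Split $P$ into components connected through variables of $W$. Each has at most $r$ clauses. Each also meets $X$, or contains a variable of $W$ of degree at least three, or shares a variable of $W$ with $A\setminus P$. Otherwise it would be a cycle of length at most $r$ outside $U_0$. So there are at most $\tau+3|A\setminus P|<6\gamma|A|$ components. Thus $|P|<0.6|A|$, contradicting (1). ∎

A *state* consists of

- a $\kappa_2$-closed set $U\supseteq U_0$;
- an assignment $\sigma$ to $U$ that satisfies the clauses inside $U$;
- labels for the set $N(U)$ of clauses within distance $2r$ of a clause of $\Gamma$ inside $U$.

Its *height* is $\psi_{\kappa_2}(U)-\psi_{\kappa_2}(U_0)$. As $U_0$ is $\kappa_3$-closed, the height is at least $\gamma|U\setminus U_0|/4$. A state of height $0$ exists, because Hall's theorem matches the clauses inside $U_0$ to distinct variables.

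We consider heights up to $c_0n$ and put $D=\lfloor c_0n\rfloor$. The constant $c_0>0$ is so small that, by Lemma 3, all closed sets used below have at most $L/2$ elements.

For a function $f$ of at most $3D$ variables, put
$$y_{\sigma,\omega}(f)=\mathbb E\Big[f\prod_{C\subseteq X,\ C\not\subseteq U}w_C\Big].\tag{2}$$
Here $X$ is $\kappa_1$-closed and contains $U$ and the variables of $f$. The variables in $U$ have the values $\sigma$, and the others are uniform. By Lemma 4, two choices of $X$ give the same value as their union, and $y_{\sigma,\omega}(1)=1$. Thus (2) is the expectation over the solutions of a consistent linear system modulo 2. We extend it linearly to polynomials.

The *point* $y$ of the state is the average of $y_{\sigma,\omega}$ over independent uniform labels outside $N(U)$. We also apply $y$ to functions that depend on the labels.

**5. Lemma**

(a) *Each $y_{\sigma,\omega}$ is a Lasserre functional of level $D$. In its inner product, two monomials of degree at most $D$ are orthogonal or equal up to sign.*

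(b) *Let $U'=\operatorname{cl}_{\kappa_2}(U\cup S)$. Conditioning $y$ on the values on $U'$ and the labels on $N(U')$ gives the point of a state whose height is larger by at most $2|S|$.*

**Proof:** (a) The numbers $y_{\sigma,\omega}(x_Sx_T)$ lie in $\{0,\pm1\}$. Any three monomials have a true joint distribution by (2). So having inner product $\pm1$ is an equivalence relation with consistent signs, and the moment matrix is positive semidefinite. The clause conditions hold because $w_C$ vanishes when $C$ is false.

(b) The given labels determine all weights inside $U'$. These weights factor out of (2) once the values on $U'$ are fixed. Moreover, $\psi_{\kappa_2}(U')\le\psi_{\kappa_2}(U)+2|S|$. ∎

Part (a) is the argument of [Gri01, Sch08]. We call the states in (b) that have positive probability *refinements*. The point $y$ is a convex combination of their points.

## 3.2 Polynomials of variance zero

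For parity equations alone, an integral polynomial can have variance zero and a fractional value. The special clauses rule this out.

**6. Lemma** *Let $y$ be the point of a state and $p$ integral of degree at most $d$. If $y((p-c)^2)=0$, then $c\in\mathbb Z$.*

**Proof:** The number $c=y(p)$ is rational. We show that it is an algebraic integer. We use the following consequence of Möbius inversion twice.

> (∗) Suppose a set function is a sum of functions that each depend on the membership of at most $s$ elements. If it vanishes on all sets of size at most $s$, then it vanishes identically.

Set all free labels to $0$. Let $U'$ be the $\kappa_2$-closure of $U$ and the variables of all clauses within distance $2$ of $N(U)$. Choose an assignment $\sigma'$ to $U'$ that has positive probability for these labels.

If we now activate at most $r$ clauses not inside $U'$, they become special and no other weight changes. For each resulting labelling $\omega$, the functional $y_{\sigma',\omega}$ occurs in $y$ with positive weight. By positivity and the Cauchy-Schwarz inequality,
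$$y_{\sigma',\omega}((p-c)h)=0\qquad(\deg h\le D).\tag{3}$$

Let $\zeta=e^{i\pi/3}$, so that $1-\zeta=\zeta^{-1}$. For a set $I$ of variables outside $U'$, consider the following complex product measure of total mass $1$. Variables in $U'$ have the values $\sigma'$. Variables in $I$ have mass $\zeta$ at $+1$ and $\zeta^{-1}$ at $-1$. All others are uniform.

For $v\in C\setminus U'$, let $\varphi_{C,v}(x_v)$ have mean zero and equal $1$ when the literal of $v$ in $C$ is false. For $v\in C\cap U'$, let it be the indicator that this literal is false. Put
$$w_C^I=1-\prod_{v\in C}\varphi_{C,v}.$$
This weight vanishes when $C$ is false. Its average over any one variable of $C\setminus U'$ is $1$.

For a set $\mathcal C$ of clauses not inside $U'$, define $\lambda_{I,\mathcal C}$ like (2), with $U'$ in place of $U$. Use this product measure, the weights $w_C^I$ on $\mathcal C$, and the weights $1+\chi_C$ elsewhere.

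Any $3$-closed set $X$ containing $U'$, $I$ and the variables of $f$ gives the same value. Indeed, a nonempty family of further clauses, within the size bound $L$, has a variable of degree one outside $X$. So these clauses can be averaged out one at a time. If $\mathcal C$ consists of all clauses not inside $U'$, then $X$ need not contain $I$. In this case $I$ may be arbitrary, and we write $\lambda_I$.

Let $|I|\le5d$ and $|\mathcal C|\le r$. Split $\lambda_{I,\mathcal C}$ according to the assignment $\tau$ to $I$ and the variables of $\mathcal C$. Only assignments satisfying $\mathcal C$ contribute. If $\tau$ violates the parity equation of a clause of $\mathcal C$, it gives two literals of that clause opposite values. Activate the clause with the corresponding label. The part of $\lambda_{I,\mathcal C}$ belonging to $\tau$ is then a multiple of $f\mapsto y_{\sigma',\omega}(f1_\tau)$. By (3), $\lambda_{I,\mathcal C}(p-c)=0$.

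By Lemma 3, $\operatorname{cl}_3(U'\cup S)$ has at most $5|S|$ new variables and $3|S|$ new clauses. So for $|S|\le d$, the value $\lambda_{I,\mathcal C}(x_S)$ depends on the membership in $\mathcal C$ of at most $18d=r$ clauses. By (∗), $\lambda_I(p-c)=0$ whenever $|I|\le5d$.

Likewise, $\lambda_I(x_S)$ depends on the membership in $I$ of at most $5d$ variables. By (∗) again, $\lambda_I(p)=c$ for every $I$.

Finally, let $I$ contain all variables outside $U'$. Then all masses and weights lie in $\mathbb Z[\zeta]$. Since $p$ is an integer combination of 0/1 monomials, $c\in\mathbb Z[\zeta]\cap\mathbb Q=\mathbb Z$. ∎

## 3.3 A linear lower bound

**7. Lemma** *Fix $W>0$. Let $y$ be the point of a state and $p$ integral of degree at most $d$. There is a set $S$ of $O_W(1)$ variables whose refinements have one of the following properties.*

(i) *The variance of $p$ is zero in each of them.*

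(ii) *The convex hull of their points contains $y^+,y^-$ with $y=(y^++y^-)/2$ and $y^+(p)\ge y(p)+W$.*

**Proof:** Substitute $\sigma$ into $p$. A *node* is a free variable or a clause with a free label. For a bounded set $A$ of nodes, let $P_A$ be the conditional expectation of $p$ given their values. Thus $P_A(a)=y(p1_a)/y(1_a)$ for assignments $a$ of positive probability.

By Lemma 3, the distribution of boundedly many variables under $y_{\sigma,\omega}$ depends on $O(1)$ labels. Hence $y(1_a)$ and $y(p1_a)$ have bounded denominators. Let $b_0$ bound the number of labels involved for $2d$ variables, and put $b=d+3b_0$. Call $A$ *essential* if $|A|\le b$ and $P_A\ne P_{A'}$ for all $A'\subsetneq A$.

*Case 1: the number of essential sets exceeds a sufficiently large constant.* Fix large constants $\rho$ and $j$. By the sunflower lemma and the degree bound, there are essential sets $B_0\cup B_1,\dots,B_0\cup B_j$ such that $B_1,\dots,B_j$ are nonempty and $B_0,\dots,B_j$ have pairwise distances at least $\rho$.

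Let $|T|\le d$, and apply Lemma 3 to $T$ and the variables in these blocks. A component meeting $i\ge2$ blocks would have $\Omega(i\rho)$ nodes, but it has only $O(ib+d)$. So for large $\rho$ every component meets at most one block and has bounded size. Its weights depend only on nearby labels.

It follows that the blocks are independent under $y$. Moreover, the conditional expectation of $x_T$ depends only on the blocks at distance less than $\rho/2$ from $T$, and there are at most $d$ of those. Thus
$$Y=P_{B_0\cup\dots\cup B_j}-y(p)$$
is a sum of functions of at most $d$ independent blocks.

The functions $P_{B_0\cup B_i}-P_{B_0}$ are mutually orthogonal projections of $Y$. They are nonzero and have bounded denominators, so $\|Y\|_2^2=\Omega(j)$. On a product space whose factors have atoms bounded below, functions of bounded degree satisfy $\|Y\|_2=O(\|Y\|_1)$ [OD14, Ch. 10]. For large $j$ we get $\|Y\|_1\ge2W$. Reweighting $y$ by $1\pm\frac12(\operatorname{sgn}Y-\mathbb E\operatorname{sgn}Y)$ gives (ii). Here $S$ contains the variables in the blocks and the variables of the clauses in the blocks.

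*Case 2: the union $J$ of the essential sets has bounded size.* Then $P_A=P_{A\cap J}$ whenever $|A|\le b$. For $|T|\le d$ put $\Phi_T(\omega)=y_{\sigma,\omega}(px_T)$. This is a sum of functions of at most $b_0$ labels each.

Let $E$ be the event that, under $y_{\sigma,\omega}$, the monomial $x_T$ is not equal up to sign to a monomial on $T\cap J$. This event depends on at most $b_0$ labels. On $E$, the monomial $x_T$ has conditional mean zero given the variables in $T\cap J$. So for every function $g$ of at most $2b_0$ labels,
$$\mathbb E_\omega[\Phi_T1_Eg]=y(p\,x_T1_Eg)=y(P_{A\cap J}\,x_T1_Eg)=0,$$
where $A$ consists of the nodes on which $x_T1_Eg$ depends. As $\Phi_T1_E$ is a sum of such functions $g$, it is zero. By Lemma 5(a), $p$ therefore equals a polynomial on $J$ in the inner product space of each $y_{\sigma,\omega}$.

Let $J^+$ consist of $J$ and the labels on which the distribution of the variables in $J$ depends. Let $T\subseteq J$, and let $g$ be a function of at most $b_0$ labels that has mean zero in some label outside $J^+$. As before, $\mathbb E_\omega[\Phi_Tg]=y(P_{A\cap J}x_Tg)=0$. So $\Phi_T$ depends only on labels in $J^+$. Hence $y((p-f)^2)=0$ for a function $f$ of the nodes in $J^+$. Fixing these nodes gives (i). ∎

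**8. Theorem** *For fixed $\Delta\ge6$ and $d,k\ge1$ there is $c>0$ such that the following holds w.h.p. for $m=\Delta n$. For every level $D$ with $\max\{d,3\}\le D\le cn$, the set $R_{d,D}(F)$ has no integral point, but is nonempty after $\lfloor cn\rfloor$ applications of $\Lambda_k$. In particular, its Chvátal rank and its split rank lie between $cn$ and $n$.*

**Proof:** Let $y$ be the point of a state, and let $p_1,\dots,p_k$ be integral. We claim that $y$ is a convex combination of points at which all $p_i$ are integers. Each of these points will lie in the convex hull of iterated refinements whose height is larger by $O(1)$. We use induction on $k$, the case $k=0$ being trivial.

By the flatness theorem, a compact convex set in $\mathbb R^k$ whose lattice width exceeds a constant $f(k)$ contains an integral point [KL88]. Apply Lemma 7, with $W=2f(k)$, to $\sum a_ip_i$ for all primitive $a\in\mathbb Z^k$.

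Suppose (i) holds for some $a$. After a unimodular transformation, the polynomial in question is $p_k$. By Lemma 6 it has an integer value in each refinement, and it keeps this value in all further refinements. Now apply the induction hypothesis to each of them.

Otherwise, map all the points $y^\pm$ to $\mathbb R^k$ by $(p_1,\dots,p_k)$. The closed convex hull of the images has the form $\bar y+B$, where $\bar y$ is the image of $y$ and $B=-B$. Its lattice width is at least $2W$. So for every $z\in B$, the subset $\bar y+\frac23z+\frac13B$ contains an integral point. If $z$ maximizes a linear form on $B$, then the form is at least as large at this integral point as at $\bar y$. Hence $\bar y$ lies in the convex hull of the integral points of $\bar y+B$.

To recover $y$ itself, and not only its image, we apply the same argument before projecting. Let $y+\hat B$ be the closed convex hull of the points $y^\pm$. It is symmetric about $y$. For every $z\in\hat B$, the subset $y+\frac23z+\frac13\hat B$ contains a point with integral image. Choose $z$ to maximize an arbitrary linear form of the lifted space. This shows that no form strictly separates $y$ from the compact set of points of $y+\hat B$ with integral image. The claim follows.

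Let $K_h$ be the convex hull of the points of the states of height at most $h$, restricted to degree $d$. We have shown that $K_h\subseteq\Lambda_k(K_{h+O(1)})$. Also $K_0\ne\emptyset$, and $K_{c_0n}\subseteq R_{d,D}(F)$ by Lemma 5. This proves the lower bound.

Since $2^n(7/8)^{6n}\to0$, the formula is w.h.p. unsatisfiable. The projection of $R_{d,D}(F)$ to the original variables satisfies the clause inequalities. So it lies in a polytope in $[0,1]^n$ without integral points, and such a polytope has rank at most $n$ [BE97, Corollary 6]. ∎

# 4 Quadratic relaxations with fewer than $n^{7/5}$ clauses

Adding clauses shrinks $Q(F)$, so we may assume $m=\lfloor n^{7/5-\varepsilon}\rfloor$ with $0<\varepsilon\le1/10$. Write $\psi=\psi_3$ and $L=n^{1/5+\varepsilon}$. Apply Lemma 2 with $\kappa$ slightly larger than $3$. It gives $\alpha=\alpha(\varepsilon)\in(0,1)$ such that w.h.p. $\psi(W)\ge\alpha|W|$ whenever $|W|\le L$. W.h.p. all degrees are also $O(\Delta)$. Put
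$$\eta=n^{-1/5},\qquad t=\lfloor n^\delta\rfloor,\qquad\theta=\eta/t^2,$$
where $\delta=\delta(\varepsilon)>0$ is sufficiently small. Constants may depend on $\varepsilon$, but the exponent in $t^{O(1)}$ is absolute.

## 4.1 Fixing and merging variables

Give the variables positive integer weights, initially $1$. A formula is *$(\beta,L)$-sparse* if all weights are at most $2/\beta$, and $\psi(W)\ge\beta\operatorname{wt}(W)$ whenever $\operatorname{wt}(W)\le L$. It is *reduced* if these sets also have $\psi(W)\ge3$ when $|W|\ge2$.

**9. Lemma** *Consider a $(\beta,L)$-sparse formula and a set $J$ of variables. Let $0<\beta'<\beta$ and $L'=L-2|J|/(\beta-\beta')\ge4/\beta'$. There are a set $U\supseteq J$ of weight at most $2|J|/(\beta-\beta')$ and a partition of the other variables into blocks, both independent of the signs in the clauses, with the following properties.*

(a) *Each clause not inside $U$ either meets three blocks, or is* internal*: it meets exactly one block.*

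(b) *A substitution $x_v=\pm x_B$ for $v\in B$, depending only on the internal clauses, turns all internal clauses into tautologies.*

(c) *The clauses meeting three blocks form a reduced $(\beta',L')$-sparse formula in the variables $x_B$, with weights $\operatorname{wt}(B)$.*

**Proof:** Let $U$ minimize $\psi-\beta'\operatorname{wt}$ among the supersets of $J$ of weight at most $L$. Then $(\beta-\beta')\operatorname{wt}(U)\le2|J|$. For $W$ disjoint from $U$ and of weight at most $L'$,
$$\psi_U(W):=\psi(U\cup W)-\psi(U)\ge\beta'\operatorname{wt}(W).$$
Choose a partition into blocks of weight at most $L'$ that maximizes $\sum_B(2-\psi_U(B))$, and subject to this has the fewest blocks. Each block has $\psi_U(B)\le2$, since otherwise we could split it into singletons. So its weight is at most $2/\beta'$.

Let $W$ be a union of $b\ge2$ blocks, of weight at most $L'$. Let $e$ count the clauses inside $U\cup W$ that meet at least two blocks. Then
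$$2b-3e=\psi_U(W)+\sum_{B\subseteq W}(2-\psi_U(B)).$$
This is at least $\beta'\operatorname{wt}(W)$. It exceeds $2$, since otherwise we could merge these blocks. For $b=2$ we get $e=0$. This proves (a) and (c).

Any $j\ge1$ internal clauses cover more than $3j/2$ variables outside $U$, and hence at least $j+1$. Under this condition one can choose a pair of these variables from each internal clause so that the pairs form a forest [Lov70]. Choose the signs along the forest so that the two literals of each pair become opposite. This proves (b). ∎

Apply the lemma first with $J=\emptyset$. Then apply it up to $t$ more times, with sets $J$ of size at most $16/\theta$. Start with $\beta=\alpha$ and decrease $\beta$ by $\alpha/(2t+2)$ each time. Ties are broken by fixed rules.

We call the resulting formulas *residual*, and the sequence of sets $J$ their *history*. The total loss in $L$ is $O(t^2/\theta)=o(L)$. So every residual formula has degrees $O(\Delta)$ and satisfies
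$$\psi(W)\ge\max\{3,\ \alpha|W|/2\}\qquad(2\le|W|\le\alpha L/8).\tag{4}$$
Sets of at most $\alpha L/8$ variables are called *small*.

For a family $A$ of clauses, let $V(A)$ be its set of variables, and $\partial A$ the set of variables of odd degree. If $A\neq\emptyset$ and $V(A)$ is small, then
$$\#\{v\mid\deg_Av=1\}\ \ge\sum_{v\in V(A)}(2-\deg_Av)\ \ge\ \psi(V(A))\ \ge\ 3.\tag{5}$$
So the parity equations inside a small set are independent. Under the uniform distribution on their solutions, all monomials of degree one or two have mean zero.

## 4.2 A family of points

A *cluster* of a residual formula is a maximal small set $Z$ with $\psi(Z)=3$. It has at most $6/\alpha$ variables. By submodularity and (4), two clusters share at most one variable. Each clause lies in exactly one cluster, and each variable of a cluster occurs in one of its clauses. A *solution* of a set of variables is an assignment satisfying the clauses inside it.

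**10. Lemma** *No nonzero quadratic polynomial on a cluster $Z$ vanishes on all its solutions. There is a distribution $\pi_Z$ whose support is the set of all solutions and under which all variables have mean zero.*

**Proof:** Delete any two variables of $Z$. Any $j$ clauses still cover at least $(3j+3)/2-2\ge j$ variables. By Hall's theorem there is a solution in which the two deleted variables can be changed freely. So a quadratic polynomial vanishing on all solutions has no quadratic terms, and then no other terms either.

For $\pi_Z$, mix the uniform distribution on the solutions of the parity equations with a small multiple of the uniform distribution on all solutions. Then cancel the means by multiplying the first part by an affine density close to $1$. ∎

There are only finitely many types of clusters. So we may assume that all probabilities in $\pi_Z$ are $\Omega(1)$. Moreover, any change of size $s$ in the second moments can be realized by changes of size $O(s)$ in the probabilities, keeping the means and the total mass.

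We choose $\pi_Z$ equivariantly under negation of variables. Let $M_Z$ be its matrix of second moments with the diagonal removed, and put $M=\sum_ZM_Z$.

**11. Lemma** *W.h.p. every residual formula has $\|M\|\le n^{1/5-\varepsilon/4}$.*

**Proof:** Fix the hypergraph of $F$ and a history. The signs in the residual clauses are independent and uniform. So the matrices $M_Z$ are independent, and by equivariance they have mean zero. Each variable lies in $O(\Delta)$ clusters. The matrix Bernstein inequality [Tro12] gives $\mathbb E\|M\|=O(\sqrt{\Delta\log n})$.

Let $z$ be a unit vector with $|z^TMz|=\|M\|$. Changing the signs in $Z$ decreases $\|M\|$ by at most $2\sum_{u\ne v\in Z}|z_uz_v|$. No pair lies in two clusters, so the squares of these bounds sum to $O(1)$. By the one-sided bounded differences inequality [BLM13, Theorem 6.7], $\|M\|$ exceeds its mean by $\lambda$ with probability at most $\exp(-\Omega(\lambda^2))$.

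Take $\lambda=n^{1/5-\varepsilon/3}$, so that $\lambda^2\ge n^{1/3}$. There are only $\exp(O(t\theta^{-1}\log n))\le\exp(n^{3/10})$ histories. ∎

Put $x_0=1$. An *entry* is a pair $\{u,v\}$ of indices, each of which is a residual variable or $0$. It is *inner* if $u$ and $v$ lie in a common cluster, and *outer* otherwise.

An *elementary perturbation* assigns numbers in $[-\theta,\theta]$ to at most $\lceil4/\theta\rceil$ entries. Either all these entries are inner, or all are outer. In the second case we require that each is assigned to one of its endpoints $v\ne0$, with no endpoint used twice.

A point of *level* $i\le t$ is specified by a history, solutions for the sets $U$ fixed along it, and a sum $\xi$ of elementary perturbations. The length of the history plus the number of perturbations is at most $i$. On the residual variables the point is given by
$$y(x_ux_v)=\eta M_{uv}+\xi_{uv}\qquad(u\ne v,\ M_{0v}=0).$$
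It extends to the original variables by the substitutions. Note that $|\xi_{uv}|\le\eta/t$.

**12. Lemma** *All these points lie in $Q(F)$.*

**Proof:** Let $E=\eta M+\xi$. Lemma 11 and the Frobenius norm give $\|E\|\le n^{-\varepsilon/4}+O(t\sqrt\theta)=o(1)$.

We use Krivine's observation [Kri79]. A symmetric matrix $E'$ with zero diagonal and $\|E'\|\le1/2$ gives the pair moments of some $\pm1$ variables. Indeed, $\sin(\pi E'/2)$, taken entrywise, has norm at most $\sinh(\pi/4)<1$. So we can take the signs of a Gaussian vector with covariance $I+\sin(\pi E'/2)$. Multiplying all signs by $x_0$ makes $x_0=1$.

The clauses that are not residual hold identically. Let $C=\{v_1,v_2,v_3\}$ be a residual clause. We write $y$ as the average of four distributions satisfying $C$.

For $i=1,2,3$, let $E_i$ contain the entries of $E$ between $v_i$ and the indices outside $C$, together with one third of each entry outside $C$. Realize $4E_i$ on $v_i$ and the indices outside $C$. Choose the other two variables of $C$ uniformly subject to $\chi_C=1$. This creates just one further moment, namely $\pm4\xi_{0v_i}$ on the pair of these two variables.

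The fourth distribution must then have moments $4\eta M_{uv}+O(\eta/t)$ on the pairs in $C$, and zero on all other entries. Let $Z$ be the cluster of $C$. Mix the parity distribution on $C$, with weight $1-4\eta$, and the marginal on $C$ of an $O(1/t)$-perturbation of $\pi_Z$. Let all other variables be independent and uniform. ∎

## 4.3 Polynomials with few variables

Let $p$ be a quadratic polynomial in the residual variables, with coefficients $p_{uv}$. Let $\mu_v$ be the largest $|p_{uv}|$ over the outer entries containing $v$. Call $p$ *light* if
$$\sum_{\text{inner}}|p_{uv}|<1/\theta\qquad\text{and}\qquad\sum_{v\ne0}\mu_v<2/\theta.$$
A light integral polynomial has at most $16/\theta$ variables, because its nonzero coefficients are at least $1/4$ in absolute value.

**13. Lemma** *Let $y$ be a point of level at most $t$, and let $p$ be light and integral. Let $U$ contain the variables of $p$, with $|U|=O(t^3/\eta)$. Then some solution $x$ of $U$ has $p(x)\ge y(p)$.*

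**Proof:** Replace $U$ by a largest minimizer of $\psi$ among its small supersets. By (4) this enlarges it by a constant factor. By submodularity, every cluster meeting $U$ in two variables now lies in $U$. From here on we consider only clauses inside $U$.

Let $G$ be the uniform distribution on the solutions of all parity equations. Let $G_A$ be uniform on the assignments that violate exactly the parity equations in $A$. For a clause $C$ on $\{v,a,b\}$, put
$$G_{C,v}=(1-\ell_a\ell_b)\cdot\tfrac12(G+G_{\{C\}}).$$
This is the uniform distribution on an affine space of solutions.

Let $q=\max p-p$, where the maximum is over solutions, and put $g=G(q)\ge0$. We must show $y(q)\ge0$. The number $g$ is the constant term of $q$. Since $p$ is light, $|y(q)-g|\le t^2+3t$. So we may assume $g\le4t^2$.

*Step 1: three identities.* Let $X\subseteq U$ satisfy $\psi(X')>\psi(X)$ whenever $X\subsetneq X'\subseteq U$. Clusters have this property. Every $B\subseteq U$ also lies in such a set $\bar B$ of size $O(|B|)$, namely a largest minimizer of $\psi$ between $B$ and $U$.

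Let $A\ne\emptyset$ consist of clauses not inside $X$, and let $\iota$ count their incidences with $X$. Counting as in (5) gives $|\partial A\setminus X|\ge1+\iota$. Since also $|\partial A|\ge3$, we obtain
$$|S|\le2,\ \ S\setminus X=\partial A\setminus X\quad\Longrightarrow\quad|S|=2,\ \ |S\triangle\partial A|=1.\tag{6}$$

For a solution $z$ of a cluster $Z$, let $G_z$ be uniform on the extensions of $z$ that satisfy the parity equations of all clauses not inside $Z$. By (6), the $G_z$-mean of a monomial of degree at most two that is not supported in $Z$ is linear in $z$. So for a measure $\pi$ on the solutions of $Z$ with zero means, and a quadratic $f$ without constant term,
$$\sum_z\pi(z)G_z(f)=\sum_{\{u,v\}\subseteq Z}f_{uv}\,\pi(x_ux_v).\tag{7}$$

Next, for an outer entry $\{u,v\}$ with $v\ne0$, and any quadratic $f$,
$$f_{uv}=G(fx_ux_v)+\sum_{C\ni v}(G_{C,v}-G)(fx_ux_v).\tag{8}$$
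To check this, let $f=x_S$ and $x_T=x_Sx_ux_v$. With $G^C=\frac12(G+G_{\{C\}})$ we have $G_{C,v}-G=-(\chi_C+\ell_a\ell_b)G^C$.

If $G^C(\ell_a\ell_bx_T)\ne0$, then $x_Sx_u=x_{\partial A}$ for some $A\ni C$. By (5) this forces $u\in\partial A$ and $\psi(V(A))=3$. So $u$ and $v$ lie in a common cluster, which is excluded.

The other terms vanish unless $T=\partial A$ for some $A$, and then their sum is $(1-\deg_Av)G(x_T)$. For $A=\emptyset$ this is $1$. Otherwise $3\le|T|\le4$ and $v\in T$. If $\deg_Av\ge3$, the sum in (5) would be at most $|T|-2\le2$. Hence $\deg_Av=1$, which proves (8).

*Step 2: $q$ has few terms.* Consider an affine space of solutions on which $q$ has mean $g'$. The Fourier coefficients of $q$ on this space lie in $\frac14\mathbb Z$, and $0\le q\le n^3$.

We claim that the characters with nonzero coefficient span a space of dimension $O(g'^2\log n)$. This is Chang's lemma, with the proof of [IMR14]. If $g'>0$, the density $q/g'$ has relative entropy $O(\log n)$. Each of these characters has bias at least $1/(4g')$, so independent ones contribute $\Omega(g'^{-2})$ each.

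Apply this to $G$. Let $B$ contain the variables of a basis consisting of monomials of degree at most two. By (6), $q$ agrees on the support of $G$ with a quadratic polynomial $h$ on $\bar B$. Its constant term is $g$, and its coefficients are at most $g$ in absolute value. Writing $\|h\|_1$ for the sum of these absolute values, we have
$$|\bar B|\le t^{O(1)},\qquad\|h\|_1\le g\,t^{O(1)}.\tag{9}$$

Put $g_{C,v}=G_{C,v}(q)$. If $G_{C,v}(x_S)\ne0$ with $1\le|S|\le2$, then $S\triangle\{v\}=\partial A$ for some $A\ni C$. So $S$ is an inner entry of the cluster of $C$. Therefore $\sum_{C,v}|g_{C,v}-g|=O(1/\theta)$.

Suppose $G_{C,v}(qx_ux_v)\ne0$. Then, on the support of $G$, the variable $x_u$ equals up to sign a monomial in the variables of $C$ and of a basis for $G_{C,v}$. By (6), this happens for only $O((1+g_{C,v}^2)\log n)$ indices $u$. The corresponding statement holds for $G$.

Let $d_v$ be the number of terms of $q$ that contain $v$. At most $O(\deg v)$ of them are inner. By (8),
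$$\sqrt{d_v}=O(\log n)\Big(1+g+\sum_{C\ni v}(1+g_{C,v})\Big).$$
Summing gives $\sum_v\sqrt{d_v}\le t^{O(1)}/\eta$. As $d_v\le|U|$, the polynomial $q$ has at most $t^{O(1)}\eta^{-3/2}$ terms.

*Step 3: a representation of $y$.* The polynomial $f=q-h$ vanishes on the support of $G$, and has no constant term. For each cluster choose a measure $\pi'_Z=\eta\pi_Z+O(\eta/t)$ with zero means and pair moments $y(x_ux_v)$. By (7) and (8),
$$y(f)=\sum_Z\sum_z\pi_Z'(z)G_z(f)+\sum_{\text{outer}}\xi_{uv}\sum_{C\ni v}G_{C,v}(fx_ux_v).$$
In the second sum we treat each elementary perturbation separately, with $v$ the assigned endpoint.

Let $\mathcal A$ consist of the nonempty families of clauses that lie within one cluster. For each $A\in\mathcal A$, the first sum has density $\Theta(\eta)$ relative to $G_A$ on the solutions. The second sum is also supported on solutions, and changes this density by at most $3t\theta=o(\eta)$. Hence
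$$y(f)=\sum_{A\in\mathcal A}G_A(\varphi_Af),\qquad0\le\varphi_A\le O(\eta),\tag{10}$$
where each $\varphi_A$ is supported on solutions.

*Step 4: independent changes.* Remove the clauses in rounds. In each round, remove all clauses that have a variable of degree one among the remaining clauses. Choose one such variable as the *pivot* of each removed clause. By (4) and (5), each round removes at least a fraction $\alpha/6$ of the remaining clauses.

The other two variables of a clause are either non-pivots or pivots of later rounds. So for each $A\in\mathcal A$ there is a unique set $T_A$ of pivots whose negation changes exactly the parities in $A$. Write $x^A$ for $x$ with $T_A$ negated. The map $x\mapsto x^A$ takes $G$ to $G_A$.

Let $\rho=\lceil(\log_2n)/100\rceil$. Call $A$ *shallow* if its clauses are removed in the first $\rho$ rounds. At most $t^{O(1)}n^{-\alpha/600}/\eta$ families are not shallow. If $T_{\{C\}}$ contains the pivot of another clause $C'$, it contains one of the other two variables of $C'$. By induction downwards from round $\rho$, each variable therefore lies in $O(2^\rho)$ sets $T_A$ with $A$ shallow.

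Two families *conflict* if their sets $T_A$ intersect, or if some clause or some term of $q$ meets both sets. By Step 2, there are at most $t^{O(1)}n^{1/50}\eta^{-3/2}$ conflicts between shallow families. A graph with $e$ edges can be coloured with at most $1+\sqrt{2e}$ colours. Give each family that is not shallow a colour of its own. This partitions $\mathcal A$ into $\nu$ classes without conflicts, where
$$\eta\nu\le t^{O(1)}\big(n^{-1/25}+n^{-\alpha/600}\big).$$

Fix a class and a point $x$ in the support of $G$. Consider those $A$ in the class for which $x^A$ is a solution and $q(x^A)<q(x)$. Negating all their sets at once gives a solution, and the changes in $q$ add up. Since $q\ge0$ on solutions, the decreases sum to at most $q(x)$.

At most $|\bar B|$ members of the class change $h$. Moreover,
$$f(x^A)=\big(q(x^A)-q(x)\big)-\big(h(x^A)-h(x)\big).$$
So, over those $A$ in the class for which $x^A$ is a solution, the negative parts of $f(x^A)$ sum to at most $q(x)+2|\bar B|\|h\|_1$.

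Average over $x$ and sum over the classes. By (9) and (10), for small $\delta$,
$$y(f)\ge-\eta\nu\,t^{O(1)}g\ge-g/2.$$
Finally, $y(h)\ge g-2\eta\|h\|_1\ge g/2$. Hence $y(q)\ge0$. ∎

## 4.4 A polynomial lower bound

**14. Theorem** *For every $\varepsilon>0$ there is $\delta>0$ such that, if $m\le n^{7/5-\varepsilon}$, then w.h.p. $Q(F)^{(t)}\ne\emptyset$ for $t=\lfloor n^\delta\rfloor$. If also $m\ge6n$, then w.h.p. $Q(F)$ and $M_+(F)$ have no integral point and have Chvátal rank greater than $n^\delta$.*

**Proof:** We show by downward induction on $i$ that all points of level $i$ lie in $Q(F)^{(t-i)}$. For $i=t$ this is Lemma 12.

Let $y$ have level $i<t$, so that it also has level $i+1$. Let $p$ be an integral quadratic polynomial. It remains integral after substitution into the residual variables. By Lemma 1, it suffices to find a point $\tilde y$ of level $i+1$ with $\tilde y(p)\ge\lceil y(p)\rceil$.

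Suppose $\sum_{\text{inner}}|p_{uv}|\ge1/\theta$. Then at most $\lceil4/\theta\rceil$ inner entries already have absolute sum at least $1/\theta$. Adding $\theta\operatorname{sgn}p_{uv}$ to these entries raises $y(p)$ by at least $1$.

Suppose $\sum_v\mu_v\ge2/\theta$. Choose a maximizing outer entry for every $v$. Each entry is chosen at most twice, so the same argument applies to the distinct chosen entries.

Otherwise $p$ is light. Extend the history by its set $J$ of variables. Lemma 9 gives a set $U\supseteq J$ of size $O(t^3/\eta)$. Fix $U$ at the solution $x$ from Lemma 13, and take $\xi=0$. The resulting point has $\tilde y(p)=p(x)$, which is an integer at least $y(p)$.

A point of level $0$ exists, and the theorem follows. ∎

# 5 Quadratic relaxations with more than $n^{7/5}$ clauses

We finish by expressing the argument of [FKO06] in cutting planes. An *even cover* is a nonempty family $A$ of clauses with $\partial A=\emptyset$.

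We use the hypergraph Moore bound in the form of [HKM23, Theorem 3.1]. There is a constant $B$ such that, for $6\le r\le n/B$, every 3-uniform hypergraph with $n$ vertices and at least $Bn\log n\sqrt{n/r}$ edges has an even cover of size at most $r\log_2n$. Its use for such witnesses is due to [GKM22].

**15. Theorem** *If $m\ge n^{7/5}\log^2n$, then w.h.p. $M_+(F)'=\emptyset$, and hence $Q(F)'=\emptyset$.*

**Proof:** We may assume $m=\lceil n^{7/5}\log^2n\rceil$. Let $s_C$ be the number of true literals of $C$, and put
$$e_C=(s_C-1)(3-s_C)=\tfrac12\Big(\sum_i\ell_i-\sum_{i<j}\ell_i\ell_j\Big).$$
The inequality $y(e_C)\ge0$ is valid for $M_+(F)$. At every point of the cube, $e_C\equiv s_C+1\pmod2$.

By the scalar and matrix Bernstein inequalities, w.h.p. all linear coefficients of $\sum_Ce_C$, and the norm of its quadratic part, are $O(\sqrt{\Delta\log n})$. The moment matrix of $y\in M_+(F)$ is positive semidefinite with unit diagonal. Therefore
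$$\sum_Cy(e_C)=O\big(n\sqrt{\Delta\log n}\big)=O\big(n^{6/5}\log^{3/2}n\big).\tag{11}$$

Any $m/2$ clauses contain an even cover of size $O(n^{1/5}/\log n)$. So we can greedily choose $\Omega(n^{6/5}\log^3n)$ disjoint even covers without looking at the signs. For an even cover $A$, the parity of $\sum_{C\in A}e_C$ does not depend on the assignment. It is odd with probability $1/2$, independently for disjoint covers. W.h.p. it is odd for at least a third of the chosen covers.

For each of these, the polynomial $\frac12(\sum_{C\in A}e_C-1)$ is integral and is at least $-1/2$ on $M_+(F)$. Rounding gives the cut $\sum_{C\in A}y(e_C)\ge1$. The sum of these cuts contradicts (11). ∎
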